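# How Fast to Ride the Escalator: Sharp Competitive Guarantees for Prior-Free LLM Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A controller pays for repeated attempts by large language models (LLMs) until one passes verification or the controller gives up. The difficulty of the task is hidden, and no prior is available. Bu, Tang, and Zhang (2026) construct a cost-ordered, or Escalator, policy for this problem. Their competitive guarantee depends on a distortion $\kappa\ge1$, which measures how much the relative strengths of the models vary with difficulty. The guarantee is about $5.19$ at $\kappa=1$ and is never below $4\kappa$. We ask what the best possible guarantee is.

**Methodology/results:** We give a deterministic Escalator policy that uses the same inputs and has competitive ratio at most $\max\{4,\kappa+1\}$. For every $\kappa\le3$, its ratio of $4$ is optimal among all deterministic policies. For large $\kappa$, its ratio is $\kappa+O(e^{-\kappa/2})$. Both the leading term and the order of the remainder are optimal, even among randomized policies that ignore cost order. The upper bounds follow from a potential function that reduces every menu to a one-dimensional inequality.

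**Managerial implications:** The pace of escalation should reflect how reliable the model scores are. When the scores are unreliable, the controller should move up the menu slowly. At the right pace, the worst-case guarantee lost by restricting attention to cost-ordered plans vanishes exponentially in $\kappa$.

**Key words:** large language models, LLM routing, competitive analysis, sequential search, online bidding

## 1. Introduction

A verifier allows a firm to retry a task until some LLM gets it right. Each retry has a price, and the firm must decide which model to pay for next. Cheap calls are wasted on a hard task, while expensive calls are unnecessary on an easy one. The firm may also be searching for an improvement that does not exist.

Bu, Tang, and Zhang (2026) formalize this decision within their OSCAR framework for optimization modeling. They give each configuration of LLMs a score that does not depend on difficulty, and they measure the error of these scores by a distortion $\kappa$. Their result for general menus (their Theorem 2) is an Escalator policy whose expected loss is at most

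$$4h(\kappa)<5.2\,\kappa,\qquad h(\kappa):=\sup_{z>0}\,(1+z^{-1})(1-e^{-\kappa z}),$$

times that of a clairvoyant who knows the difficulty. Since $h(\kappa)\ge\kappa$, this bound multiplies two effects: a factor of $4$ for searching over spending levels and a factor of at least $\kappa$ for inaccurate scores. They give no lower bound on the achievable ratio.

We show that each effect is unavoidable, but that they need not multiply. The best deterministic guarantee lies between $\max\{4,\kappa\}$ and $\max\{4,\kappa+1\}$. We determine it exactly for $\kappa\le3$, and up to an exponentially small additive term for large $\kappa$.

### 1.1. Our Contributions

- **A paced Escalator policy.** Our policy reconsiders its configuration after every call and has one parameter that sets the pace of escalation. Theorem 1 bounds its ratio by $4$ for $\kappa\le3$, by $\kappa+1$ for $3<\kappa<5$, and by $\kappa+\frac{2\kappa}{\kappa-3}e^{-(\kappa-1)/2}$ for $\kappa\ge5$. This improves on $4h(\kappa)$ at every $\kappa$ with no added assumption (Table 1).

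- **Lower bounds for all policies.** Theorem 2 shows that no deterministic policy can guarantee less than $4$. The optimal ratio is therefore constant on $[1,3]$, and it exceeds $4$ once $\kappa>3.524$. The theorem also gives the lower bound $\kappa+(2-o(1))e^{-(\kappa+1)/2}$ for randomized policies. These bounds hold even for policies that know the entire table of success probabilities.

**Table 1. Worst-case competitive ratios of deterministic policies.**

| Distortion $\kappa$ | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| Guarantee of Bu et al. (2026) | 5.19 | 8 | 12 | 16 | 24 | 40 |
| Guarantee in Theorem 1 | 4 | 4 | 4 | 5 | 6.33 | 10.04 |
| Lower bound from Theorem 2 | 4 | 4 | 4 | 4.19 | 6 | 10 |

*Note.* The lower bound at $\kappa=4$ uses $M=1.55$ in Theorem 2(i).

### 1.2. Managerial Insights

- **Rough scores are enough.** Scores with distortion $3$ support the same deterministic worst-case guarantee as perfect scores.

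- **Escalate slowly when scores are unreliable.** For large $\kappa$, our policy admits a more expensive model only after past spending reaches roughly $\kappa/2$ times that model's price premium over the cheapest one.

### 1.3. Related Literature

**LLM routing and repeated attempts.** Cascades such as FrugalGPT pass a query through a list of models (Chen et al. 2023). Dughmi et al. (2026) obtain a constant-factor guarantee for dividing effort between generation and costly verification with a single generator. The closest work is Bu et al. (2026). We take from it the model, the benchmark, the distortion, and the comparison with failure probabilities that are exponential in the total score. Our reach function is a one-parameter extension of theirs, and our proof of cost ordering follows theirs. Their policy doubles a budget in stages and is analyzed by a pointwise bound on spending. Our policy updates after each call and is analyzed directly in expectation.

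**Methodological foundations.** In online bidding, the optimal ratios are $4$ for deterministic strategies and $e$ for randomized ones (Chrobak et al. 2008). In non-additive multislope ski rental, doubling achieves $4$ (Damaschke 2003) and randomization achieves $e$ (Lotker et al. 2008). Meng (2026) proves that $4$ is optimal there by embedding online bidding in instances with widely separated scales. Our lower bound of $4$ is an embedding of the same kind, and the constant comes from online bidding. Following an envelope of affine functions is also a standard idea in power management (Irani et al. 2003). In these problems the offline benchmark uses the same technology as the algorithm. Here its calls may be up to $\kappa$ times as effective as their scores indicate, and our main contribution is to determine how the ratio depends on that advantage.

## 2. Routing Control: The Paced Escalator Policy

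We recall the model in Section 2.1, analyze the policy in Section 2.2, and give lower bounds in Section 2.3. All proofs are in the E-Companion.

### 2.1. Formulation of Sequential Improvement Search

**Model primitives and dynamics.** The menu $\mathcal A=\{1,\dots,m\}$ has call costs $0<c_1\le\dots\le c_m$. A hidden state $\theta\in\Theta$ stays fixed during a search window. It is either one of a discrete set $\mathcal D$ of improvable states or the non-improvable state $o$. A Type 1 window has $\Theta=\mathcal D$, and a Type 2 window has $\Theta=\mathcal D\cup\{o\}$.

Given $\theta$, calls are independent. Configuration $a$ succeeds with probability $q_{a,\theta}\in(0,1)$ if $\theta\in\mathcal D$, and $q_{a,o}=0$. The first success earns $G>0$ and closes the window.

**Routing plans and losses.** A plan $\pi=(a_1,\dots,a_N;\mathrm{stop})$, with $0\le N\le\infty$, lists the calls to make as long as all earlier calls fail. It is an *Escalator* plan if $a_1\le a_2\le\cdots$. Write $S_{i,\theta}=\prod_{k<i}(1-q_{a_k,\theta})$. The expected loss, which is $G$ minus the expected net reward, is

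$$L(\pi\mid\theta)=\sum_{i=1}^N c_{a_i}S_{i,\theta}+G\,S_{N+1,\theta}.\tag{1}$$

For infinite plans we take the limit. A randomized plan is a distribution over plans, and its loss is the corresponding average.

**Clairvoyant benchmark and competitive ratio.** A controller who knows $\theta$ either stops at once or repeats the configuration with the lowest cost per success. Its loss is $L^{\rm CL}(\theta)=\min\{G,\min_a c_a/q_{a,\theta}\}$ for $\theta\in\mathcal D$, and $L^{\rm CL}(o)=G$. We define

$$\operatorname{CR}(\pi):=\sup_{\theta\in\Theta}\frac{L(\pi\mid\theta)}{L^{\rm CL}(\theta)}.$$

**Scores and distortion.** Call $\lambda_{a,\theta}:=-\log(1-q_{a,\theta})$ the *hazard* of configuration $a$. The distortion of a positive score vector $\mathbf s$ is

$$\kappa_q(\mathbf s):=\sup_{\theta\in\mathcal D}\frac{\max_a\lambda_{a,\theta}/s_a}{\min_a\lambda_{a,\theta}/s_a}.$$

If $\kappa_q(\mathbf s)\le\kappa$, then each $\theta\in\mathcal D$ has a number $\tau_\theta>0$ with

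$$\tau_\theta s_a\le\lambda_{a,\theta}\le\kappa\tau_\theta s_a\qquad\text{for all }a\in\mathcal A.\tag{2}$$

Bu et al. (2026) use a minimizer $\mathbf s^*$ of the distortion and $\kappa=\kappa_q(\mathbf s^*)$. Our results hold for any scores, including these.

### 2.2. An Improved Competitive Guarantee

**The construction of the policy.** Fix a *pace* $M\ge1$. Let $\eta_a:=s_a/c_a$ be the *efficiency* of configuration $a$, and define the reach functions

$$R_a(B):=s_a\Big(\frac B{c_a}-M\Big)=\eta_a(B-Mc_a),\qquad R(B):=\max_{a\in\mathcal A}R_a(B).$$

The policy keeps a counter $B$ equal to $Mc_1$ plus the amount already spent. It always calls a configuration of largest reach.

> **Algorithm 1. Paced Escalator Policy $\pi^M$**
>
> **Require:** costs $(c_a)$, scores $(s_a)$, reward $G$, pace $M\ge1$.
>
> 1. Set $B\leftarrow Mc_1$ and begin with the empty plan.
> 2. While $B<MG$:
>    - Choose $a$ maximizing $R_a(B)$. Break ties by largest efficiency, then by largest index.
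>    - Append $a$ to the plan and set $B\leftarrow B+c_a$.
> 3. Return the plan, followed by stop.

The counter rises by at least $c_1$ per call, so the plan has a finite length $N$. For $0\le i\le N$, let

$$B_i:=Mc_1+\sum_{k\le i}c_{a_k},\qquad u_i:=\sum_{k\le i}s_{a_k}.$$

**Proposition 1 (Escalator structure).** *The plan $\pi^M$ satisfies $a_1\le\dots\le a_N$. Moreover, $Mc_{a_i}\le B_{i-1}$ and $u_i\ge R(B_{i-1})$ for $1\le i\le N$.*

The first inequality limits each call to a fraction $1/M$ of the counter. The second says that the accumulated score is at most one call behind the best reach. Raising $M$ tightens the limit on each call but lowers the reach. The proof is in Appendix EC.1.1.

**A potential function.** Consider a reference configuration with cost $1$, score $1$ and hazard $x>0$. Its cost per success is $\gamma:=1/(1-e^{-x})$. Define

$$W_x(B):=\sup_{t\ge0}\Big\{\gamma(1-e^{-xt})+e^{-xt}\,\frac{B+t}{M}\Big\}.\tag{3}$$

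For integer $t$, the expression in braces is the loss of a simple continuation from counter $B$. It tries the reference configuration $t$ times and then pays the largest permitted price, $(B+t)/M$, for a sure success. The next lemma shows that no escalation chosen by the reach rule is worse than this potential.

**Lemma 1 (One-step bound).** *Suppose $s\ge c\ge1$, $B\ge Mc$, and $s(B/c-M)\ge B-M$. Then*

$$c+e^{-xs}\,W_x(B+c)\le W_x(B).$$

The last hypothesis says that a configuration with cost $c$ and score $s$ has at least the reach of the reference. The closer its price is to the limit $B/M$, the larger its score must be. This extra score pays for the larger calls that become permitted afterward. The proof is in Appendix EC.1.2.

Lemma 1 handles calls that cost at least as much as the reference. Proposition 1 implies that cheaper calls waste at most $M+1$ in total. Together they give a bound that does not depend on the menu.

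**Proposition 2 (Reduction to one dimension).** *Let $F_M(x):=M+1+W_x(M+1)$. If $\kappa_q(\mathbf s)\le\kappa$, then in either type of window,*

$$\operatorname{CR}(\pi^M)\le H_M(\kappa):=\sup_{x>0}\,(1-e^{-\kappa x})F_M(x).$$

The proof is in Appendix EC.1.3. Choosing the pace and bounding $H_M$ gives our main result.

**Theorem 1 (Competitive ratio guarantee).** *Suppose $\kappa_q(\mathbf s)\le\kappa$, and set $M=\max\{1,(\kappa-3)/2\}$. In either type of window,*

$$\operatorname{CR}(\pi^M)\le\bar\rho(\kappa):=\begin{cases}4,&1\le\kappa\le3,\\[2pt]\kappa+1,&3<\kappa<5,\\[2pt]\kappa+\dfrac{2\kappa}{\kappa-3}\,e^{-(\kappa-1)/2},&\kappa\ge5.\end{cases}$$

*In particular, $\operatorname{CR}(\pi^M)\le\max\{4,\kappa+1\}$.*

To see why the two effects do not multiply, put

$$\varepsilon_M:=\frac{e^{-(M+1)}}{M}.$$

The function $(1-e^{-\kappa x})F_M(x)$ tends to $(M+1)^2/M$ as $x\to\infty$ and to $\kappa(1+\varepsilon_M)$ as $x\to0$. In the first limit, one reference call almost surely succeeds, so a higher hazard does not help the clairvoyant. In the second, the clairvoyant needs many calls, so the cost of reaching the reference configuration is negligible. The two effects therefore peak in different states. Appendix EC.1.4 controls the values of $x$ in between.

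**Corollary 1 (Unknown distortion and Type 1 continuation).** *Suppose $\kappa_q(\mathbf s)\le\kappa$.*

*(i) The plan $\pi^1$, which does not use $\kappa$, has ratio at most $\max\{4,\ \kappa+1,\ (1+e^{-2})\kappa\}$.*

*(ii) Run Algorithm 1 at the pace in Theorem 1 with its stopping test removed. In each $\theta\in\mathcal D$, the expected cost until success is at most $\bar\rho(\kappa)\min_a c_a/q_{a,\theta}$.*

Since $1+e^{-2}<1.14$, most of the improvement is available without estimating $\kappa$. The proof is in Appendix EC.1.5.

### 2.3. Optimality of the Guarantee

Consider all Type 2 instances that admit scores of distortion at most $\kappa$. Let $\rho^{\rm E}(\kappa)$ be the supremum over these instances of $\inf_\pi\operatorname{CR}(\pi)$, where $\pi$ ranges over deterministic Escalator plans. Define $\rho^{\rm D}(\kappa)$ in the same way for all deterministic plans, and $\rho^{\rm R}(\kappa)$ for all randomized plans. In each case the plan may depend on the whole instance. Then

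$$\rho^{\rm R}(\kappa)\le\rho^{\rm D}(\kappa)\le\rho^{\rm E}(\kappa)\le\bar\rho(\kappa).$$

**Ladders.** Our lower bounds use an idealized problem. A *ladder* has levels with costs $0<d_1<\dots<d_J$, a reward $G$, and a finite set $X\subset(0,\infty]$. In state $(j,x)$, with $x\in X$, levels below $j$ always fail and levels above $j$ always succeed. Level $j$ succeeds with probability $1-e^{-x}$. Let $\ell(\pi\mid j,x)$ denote the loss (1) in this state.

**Lemma 2 (Reduction to ladders).** *If $\rho>\rho^{\rm R}(\kappa)$, then every ladder has a randomized plan of bounded length such that*

$$\mathbb E\,\ell(\pi\mid j,x)\le\frac{\rho\,d_j}{1-e^{-\kappa x}}\qquad\text{for all }j\text{ and all }x\in X.\tag{4}$$

*If $\rho>\rho^{\rm D}(\kappa)$, the plan can be chosen deterministic.*

The construction makes many copies of each level and multiplies the hazard of one hidden copy by $\kappa$. The clairvoyant uses that copy, whereas a plan of bounded length rarely finds it. The proof is in Appendix EC.2.1.

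**Theorem 2 (Lower bounds).**

*(i) For all $\kappa\ge1$ and $M\ge1$,*

$$\rho^{\rm D}(\kappa)\ge4\qquad\text{and}\qquad\rho^{\rm D}(\kappa)\ge\min\Big\{\frac{(M+1)^2}{M},\ \kappa(1+\varepsilon_M)\Big\}.$$

*(ii) For all $\kappa\ge1$, $\rho^{\rm R}(\kappa)>\kappa$. As $\kappa\to\infty$,*

$$\rho^{\rm R}(\kappa)\ge\kappa+(2-o(1))\,e^{-(\kappa+1)/2}.$$

Part (ii) needs only a very cheap level and a level of cost $1$. A plan that spends much more than $\kappa/2$ on the cheap level does badly when that level is useless. A plan that spends less sometimes escalates when the cheap level was the better choice. The probability of that event produces the exponential term. The proofs are in Appendices EC.2.2 and EC.2.3.

**Corollary 2 (The optimal ratio).** *For $1\le\kappa\le3$, $\rho^{\rm D}(\kappa)=\rho^{\rm E}(\kappa)=4$. For $\kappa>4/(1+e^{-2})\approx3.523$, both exceed $4$. As $\kappa\to\infty$, each of $\rho^{\rm R}$, $\rho^{\rm D}$ and $\rho^{\rm E}$ equals $\kappa+\Theta(e^{-\kappa/2})$.*

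The second statement follows by taking $M$ slightly above $1$ in Theorem 2(i). The other two combine Theorems 1 and 2 directly.

## 3. Conclusion and Future Research Directions

Searching over spending levels and using inaccurate scores are both costly, but a properly paced Escalator policy pays little more than the larger of the two costs. Its guarantee is optimal among deterministic policies for distortions up to $3$. For large distortions, it is within an exponentially small additive term of the best guarantee of any policy.

Three questions remain. First, we do not determine the exact optimal ratio for $\kappa>3$. The interval on which it equals $4$ ends between $3$ and $3.524$, and our bounds on the exponential remainder differ asymptotically by a factor of $e$. Second, our lower bounds use large menus, so better guarantees may hold for a fixed number of configurations. Third, the results for online bidding suggest that randomization helps when $\kappa$ is small, and we have not determined by how much.

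---

# E-Companion

Several proofs use the function

$$\psi(x):=\frac x2\coth\frac x2=\frac x2+\frac{x}{e^x-1}=1+\sum_{n\ge1}\frac{2x^2}{x^2+4\pi^2n^2},\qquad\psi(0):=1.$$

These standard representations show that $\psi$ is increasing on $[0,\infty)$, that $\psi'\le1/2$, and that

$$\frac{x}{1-e^{-x}}=\frac x2+\psi(x),\qquad\max\Big\{1,\frac x2\Big\}\le\psi(x)\le\min\Big\{1+\frac{x^2}{12},\,1+\frac x2\Big\}.\tag{EC.1}$$

Differentiation gives $\psi''(x)=(\psi(x)-1)/(2\sinh^2(x/2))$, so $0\le\psi''\le1/6$.

## EC.1. Proofs of the Competitive Guarantee (Section 2.2)

### EC.1.1. Proof of Proposition 1

Since $B_{i-1}\ge Mc_1$, we have $R_{a_i}(B_{i-1})\ge R_1(B_{i-1})\ge0$. Hence $Mc_{a_i}\le B_{i-1}$.

Suppose $a:=a_i$ and $a':=a_{i+1}$ differ. The affine function $R_{a'}-R_a$ is nonpositive at $B_{i-1}$ and nonnegative at $B_i$, so $\eta_{a'}\ge\eta_a$. Equality would make $R_a$ and $R_{a'}$ identical, and the tie-breaking rule could not then select both. Thus $\eta_{a'}>\eta_a$.

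If $c_{a'}\le c_a$, then $B_{i-1}\ge Mc_a$ gives $R_{a'}(B_{i-1})\ge R_a(B_{i-1})$. The rule would have preferred $a'$ to $a$ at call $i$, a contradiction. Hence $c_{a'}>c_a$ and $a'>a$.

Finally, $R(B_0)=0\le u_1$. If $u_i\ge R(B_{i-1})$ and $i<N$, then $c_{a_i}\le c_{a_{i+1}}$ gives

$$R(B_i)=R_{a_{i+1}}(B_{i-1})+\eta_{a_{i+1}}c_{a_i}\le R(B_{i-1})+s_{a_{i+1}}\le u_{i+1}.$$

The last claim follows by induction. ∎

### EC.1.2. Proof of Lemma 1

Write $W=W_x$. By (3),

$$W(B)-\gamma=\sup_{t\ge0}e^{-xt}\Big(\frac{B+t}M-\gamma\Big).$$

Thus $W$ is finite and nondecreasing. Taking $t=0$, and separately restricting the supremum to $t\ge u$, gives

$$W(B)\ge\frac BM,\qquad W(B)-\gamma\ge e^{-xu}\big(W(B+u)-\gamma\big)\quad\text{for }u\ge0.\tag{EC.2}$$

Put $v=W(B)$, so that $v\ge B/M\ge c$. The reach hypothesis reads $(s/c)(B/M-c)\ge B/M-1$. Since $s/c\ge1$ and $v\ge B/M$, it follows that

$$\frac sc\,(v-c)\ge v-1.$$

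Convexity of the exponential gives

$$e^{xs}-1\ge\frac sc\,(e^{xc}-1),\qquad(\gamma-1)(e^{xc}-1)=\frac{e^{xc}-1}{e^x-1}\ge c.$$

Therefore

$$\begin{aligned}(v-c)e^{xs}&\ge v-c+(v-1)(e^{xc}-1)\\&=v-c+(\gamma-1)(e^{xc}-1)+(v-\gamma)(e^{xc}-1)\\&\ge\gamma+(v-\gamma)e^{xc}\\&\ge W(B+c),\end{aligned}$$

where the last step is (EC.2) with $u=c$. Multiplying by $e^{-xs}$ proves the lemma. ∎

### EC.1.3. Proof of Proposition 2

**Step 1: comparison with $G$.** If $N=0$, the loss is $G$. Otherwise $B_{N-1}<MG$, and Proposition 1 gives $B_N\le(1+1/M)B_{N-1}<(M+1)G$. Also, (EC.2) gives $F_M(x)\ge(M+1)^2/M$, so letting $x\to\infty$ shows that $H_M(\kappa)\ge(M+1)^2/M>M+2$. In every state, including $o$, we obtain

$$L(\pi^M\mid\theta)\le(M+2)G\le H_M(\kappa)\,G.\tag{EC.3}$$

**Step 2: the reference configuration.** Fix $\theta\in\mathcal D$ and let $\tau=\tau_\theta$ be as in (2). Choose $b$ attaining

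$$\Gamma:=\min_a\frac{c_a}{1-e^{-\kappa\tau s_a}}\le\min_a\frac{c_a}{q_{a,\theta}}.$$

Rescaling all scores, or all costs together with $G$, changes neither the plan nor its ratio. We may therefore assume $c_b=s_b=1$. Write $x$ for the rescaled $\tau$, so that $\Gamma=1/(1-e^{-\kappa x})$. We need two facts.

(a) *Every configuration with $c_a<1$ has $s_a<c_a$.* If instead $s_a\ge c_a$, then

$$\frac{c_a}{1-e^{-\kappa xs_a}}\le\frac{c_a}{1-e^{-\kappa xc_a}}<\Gamma,$$

because $c\mapsto c/(1-e^{-\kappa xc})$ is strictly increasing. This contradicts the definition of $\Gamma$.

(b) *Every scheduled call with $c_{a_i}\ge1$ has $s_{a_i}\ge c_{a_i}$.* If instead $\eta_{a_i}<1=\eta_b$, then $B_{i-1}\ge Mc_{a_i}$ gives $R_{a_i}(B_{i-1})\le B_{i-1}-M=R_b(B_{i-1})$. The rule would have preferred $b$.

By Proposition 1, the calls that cost less than $1$ form an initial segment $1,\dots,k$, possibly empty. By (1) and (2),

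$$L(\pi^M\mid\theta)\le\sum_{i=1}^Nc_{a_i}e^{-xu_{i-1}}+Ge^{-xu_N}.\tag{EC.4}$$

**Step 3: the calls after $k$.** For $i>k$, Lemma 1 applies with $(B,c,s)=(B_{i-1},c_{a_i},s_{a_i})$. Its hypotheses follow from (b), Proposition 1, and $R_{a_i}(B_{i-1})\ge R_b(B_{i-1})$. Hence

$$c_{a_i}e^{-xu_{i-1}}\le e^{-xu_{i-1}}W_x(B_{i-1})-e^{-xu_i}W_x(B_i).$$

The stopping rule and (EC.2) give $G\le B_N/M\le W_x(B_N)$. Summing over $i>k$,

$$\sum_{i>k}c_{a_i}e^{-xu_{i-1}}+Ge^{-xu_N}\le e^{-xu_k}W_x(B_k).\tag{EC.5}$$

**Step 4: the first $k$ calls.** Let $D:=B_k-u_k$. If $k=0$, then $D=Mc_1\le M$. If $k\ge1$, Proposition 1 gives $u_k\ge R_b(B_{k-1})=B_{k-1}-M$, so $D\le M+c_{a_k}$. In both cases $D\le M+1$.

For $i\le k$, fact (a) gives $s_{a_i}<c_{a_i}<1$. By concavity, $s\le\gamma(1-e^{-xs})$ for $s\in[0,1]$. Therefore

$$\sum_{i\le k}c_{a_i}e^{-xu_{i-1}}\le\sum_{i\le k}(c_{a_i}-s_{a_i})+\sum_{i\le k}s_{a_i}e^{-xu_{i-1}}\le D+\gamma(1-e^{-xu_k}).\tag{EC.6}$$

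**Step 5: combining the bounds.** Insert (EC.5) and (EC.6) into (EC.4), and apply (EC.2) with $u=u_k$:

$$L(\pi^M\mid\theta)\le D+\gamma+e^{-xu_k}\big(W_x(D+u_k)-\gamma\big)\le D+W_x(D)\le F_M(x).$$

By the definition of $H_M$,

$$F_M(x)\le H_M(\kappa)\,\Gamma\le H_M(\kappa)\min_a\frac{c_a}{q_{a,\theta}}.$$

Together with (EC.3), this gives $L(\pi^M\mid\theta)\le H_M(\kappa)L^{\rm CL}(\theta)$ in every state. ∎

### EC.1.4. Proof of Theorem 1

By Proposition 2, it suffices to show that $(1-e^{-\kappa x})F_M(x)\le\rho:=\bar\rho(\kappa)$ for all $x>0$.

The function $t\mapsto e^{-xt}((M+1+t)/M-\gamma)$ increases up to

$$t^*=M\gamma+\frac1x-M-1$$

and decreases afterward. If $t^*\le0$, then $F_M(x)=(M+1)^2/M$. This equals $4$ when $M=1$, and it is at most $M+3\le\kappa$ when $\kappa\ge5$. The claim holds in this case.

Now suppose $t^*>0$. Evaluating at $t^*$ and using (EC.1) gives

$$xF_M(x)=\Big(M+\frac32\Big)x+\psi(x)+E,$$

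where

$$E:=\frac{e^{-xt^*}}M=\frac1M\exp\Big(\Big(\frac M2+1\Big)x-1-M\psi(x)\Big)\le\min\big\{1,\ \varepsilon_Me^{(M/2+1)x}\big\}.\tag{EC.7}$$

By (EC.1) again, the claim is equivalent to

$$\Big(M+\frac32\Big)x+\psi(x)+E\le\frac{\rho x}2+\frac\rho\kappa\,\psi(\kappa x).\tag{EC.8}$$

**Case 1: $\kappa\le3$, $M=1$, $\rho=4$.** Since $1-e^{-\kappa x}$ increases with $\kappa$, we may take $\kappa=3$. Here $t^*=\gamma+1/x-2$ decreases in $x$. At $x=1.45$ it is below $1.307+0.690-2<0$, so we need only consider $x\le1.45$. Inequality (EC.8) becomes

$$f(x):=\frac x2+\psi(x)+e^{\phi(x)}\le g(x):=\frac43\psi(3x),\qquad\phi(x):=\frac{3x}2-1-\psi(x).$$

Since $\phi'\ge1$ and $\phi''\ge-1/6$, the function $e^\phi$ is convex. Thus $f$ and $g$ are both convex. If a tangent line of $g$ exceeds $f$ at both ends of an interval, then $f\le g$ throughout that interval.

Table EC.1 gives three such tangents, whose intervals cover $[0,1.45]$. They are computed from

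$$g(p)=2p\coth\frac{3p}2,\qquad g'(p)=2\coth\frac{3p}2-\frac{3p}{\sinh^2(3p/2)}.$$

**Table EC.1. Tangent lines separating $f$ from $g$.**

| Interval | Point of tangency $p$ | Upper bounds on $f$ at the endpoints | Lower bounds on the tangent at the endpoints |
|---|---|---|---|
| $[0,\,0.45]$ | $1/3$ | $1.136,\ 1.504$ | $1.227,\ 1.517$ |
| $[0.45,\,0.8]$ | $3/5$ | $1.504,\ 1.880$ | $1.512,\ 1.892$ |
| $[0.8,\,1.45]$ | $1$ | $1.880,\ 2.901$ | $1.899,\ 2.906$ |

**Case 2: $3<\kappa<5$, $M=1$, $\rho=\kappa+1$.** First let $x\ge1/5$. The derivative of $k\mapsto(k+1)/(1-e^{-kx})$ has the sign of $e^{kx}-1-(k+1)x$. For $k\ge3$, this quantity is at least $\frac92x^2+\frac92x^3-x>0$. Case 1 therefore gives

$$F_1(x)\le\frac4{1-e^{-3x}}\le\frac{\kappa+1}{1-e^{-\kappa x}}.$$

Next let $x<1/5$. Since $\psi(\kappa x)\ge\psi(x)\ge1$, inequality (EC.8) follows from

$$E+\frac{(4-\kappa)x}2\le\frac1\kappa.$$

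By (EC.7), $E\le e^{-1.7}<1/5$, which settles $4\le\kappa<5$. For $\kappa<4$, the left side is at most $(6-\kappa)/10$. This is below $1/\kappa$ because $\kappa(6-\kappa)\le9$.

**Case 3: $\kappa\ge5$, $M=(\kappa-3)/2$, $\rho=\kappa(1+\varepsilon_M)$.** Put $z=\kappa x$. Since $M+3/2=\kappa/2$, inequality (EC.8) becomes

$$E\le\big(\psi(z)-\psi(x)\big)+\varepsilon_M\Big(\frac z2+\psi(z)\Big).$$

Both terms on the right are nonnegative, so it is enough for one of them to be at least $E$.

If $z\ge5$, then (EC.1) and $x\le z/5$ give

$$\psi(z)-\psi(x)\ge\frac z2-1-\frac z{10}\ge1\ge E.$$

If $z\le5$, then $M/2+1=(\kappa+1)/4\le0.3\kappa$, so (EC.7) gives $E\le\varepsilon_Me^{0.3z}$. We have $e^{0.9}<2.5$ and $e^{1.5}<5$. By convexity, $e^{0.3z}\le1+z/2$ on $[0,3]$ and $e^{0.3z}\le z$ on $[3,5]$. Both bounds are at most $z/2+\psi(z)$ by (EC.1).

This proves $H_M(\kappa)\le\bar\rho(\kappa)$. For $\kappa\ge5$, the excess $\bar\rho(\kappa)-\kappa$ decreases from $5e^{-2}<1$, which gives the final statement of the theorem. ∎

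### EC.1.5. Proof of Corollary 1

For part (i), Theorem 1 covers $\kappa\le5$. For $\kappa>5$, concavity gives $1-e^{-\kappa x}\le(\kappa/5)(1-e^{-5x})$. Case 3 above, applied at $\kappa=5$, then gives

$$H_1(\kappa)\le\frac\kappa5H_1(5)\le(1+e^{-2})\kappa.$$

For part (ii), $G$ enters Algorithm 1 only through the stopping test. The plan for each finite $G$ is thus a prefix of the infinite plan. By Theorem 1, its expected calling cost is at most $\bar\rho(\kappa)\min_ac_a/q_{a,\theta}$. Let $G\to\infty$ and apply monotone convergence. ∎

## EC.2. Proofs of the Lower Bounds (Section 2.3)

### EC.2.1. Proof of Lemma 2

Choose $\rho'$ strictly between $\rho$ and the relevant value, $\rho^{\rm R}(\kappa)$ or $\rho^{\rm D}(\kappa)$.

**Step 1: an instance.** Let $K\ge2$ be an integer. Create $K$ copies of each level $j$, with cost $d_j$ and score $K^{2j}$, and keep the reward $G$. The improvable states are the triples $(j,x,k)$ with $1\le j\le J$, $x\in X$ and $1\le k\le K$.

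In state $(j,x,k)$, set $\tau=\min\{x,K\}K^{-2j}$. Copy $k$ of level $j$ has hazard $\kappa\tau K^{2j}$. Every other configuration has hazard $\tau$ times its score. Adding $o$ gives a finite Type 2 instance with distortion at most $\kappa$, in which

$$L^{\rm CL}(j,x,k)\le\frac{d_j}{1-e^{-\kappa\min\{x,K\}}}.$$

By the choice of $\rho'$, this instance has a plan of the relevant class with ratio at most $\rho'$.

**Step 2: bounding the length.** The plan's loss in state $o$ is at most $\rho'G$, so its expected length is at most $\rho'G/d_1$. Replace each realization with more than $\bar N$ calls by immediate stopping. By Markov's inequality, the loss in each state rises by at most $\rho'G^2/(d_1\bar N)$.

Fix $\bar N$, independently of $K$, so that this increase is at most $(\rho-\rho')d_1/2$. A deterministic plan remains deterministic. Forgetting the labels of the copies gives a ladder plan $\pi_K$ of length at most $\bar N$.

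**Step 3: passing to the ladder.** Fix $(j,x)$ and draw $k$ uniformly, independently of the plan. With probability at least $1-\bar N/K$, the plan does not contain copy $k$ of level $j$. On that event, its calls below level $j$ have hazard at most $1/K$. Its calls at level $j$ have hazard $\min\{x,K\}$, and its calls above level $j$ have hazard at least $K^2\min\{x,K\}$.

As $K\to\infty$, the corresponding success probabilities converge to those of the ladder. There are finitely many ladder plans of length at most $\bar N$. Each has a loss that is continuous in these probabilities and bounded by $\bar Nd_J+G$. Averaging over $k$ therefore gives

$$\mathbb E\,\ell(\pi_K\mid j,x)\le\frac{\rho'd_j}{1-e^{-\kappa x}}+\frac{(\rho-\rho')d_1}2+o(1).$$

There are finitely many pairs $(j,x)$, so $\pi_K$ satisfies (4) for large $K$. ∎

### EC.2.2. Proof of Theorem 2(i)

We begin with an estimate used in both parts. Suppose the lowest level costs $\delta$. Suppose also that a plan spends $T$ on that level and then pays at least $b$, either for a higher level or by stopping. For any $M>0$ and $z=(1+1/M)/b$,

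$$\ell(\pi\mid1,\delta z)\ge\delta\,\frac{1-e^{-zT}}{1-e^{-\delta z}}+be^{-zT}\ge\frac1z\Big(1+\frac{e^{-zT}}M\Big).\tag{EC.9}$$

**Step 1: a bidding recurrence.** Let $\rho>\rho^{\rm D}(\kappa)$, $M\ge1$, $r>1$ and $0<\delta<1$. Take the ladder with costs $\delta,1,r,\dots,r^n$, a reward $G>\rho r^n$, and

$$X=\{\infty\}\cup\{\delta(1+1/M)r^{-i}:0\le i\le n\}.$$

Lemma 2 gives a deterministic plan satisfying (4). This plan calls the top level. Otherwise its loss in the top state with $x=\infty$ would be at least $G>\rho r^n$.

Say that a call is a *record* if it costs at least $1$ and more than every earlier call. Let $b_1<\dots<b_p=r^n$ be the costs of the records. Let $T_i$ be the total spending through record $i$, and put $T_0=T_1-b_1$.

Apply (4) with $x=\infty$ at the levels that cost $1$ and $rb_i$. With $\hat\rho:=r\rho$, this gives

$$T_1\le\hat\rho,\qquad T_{i+1}\le\hat\rho\,b_i\le\hat\rho\,(T_i-T_{i-1})\quad(1\le i<p).$$

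In particular $r^n\le T_p\le\hat\rho^{\,p}$, so $p\to\infty$ as $n\to\infty$. The ratios $w_i:=T_{i-1}/T_i\in[0,1)$ satisfy the usual recurrence of online bidding,

$$w_{i+1}\ge\frac1{\hat\rho\,(1-w_i)}\qquad(1\le i<p).\tag{EC.10}$$

**Step 2: the bound of $4$.** Suppose $\rho^{\rm D}(\kappa)<4$, and choose $\rho$ and $r$ so that $\hat\rho<4$. Then $w_2\ge1/\hat\rho$. Since $1/(1-w)\ge4w$, (EC.10) also gives $w_{i+1}\ge(4/\hat\rho)w_i$. For large $n$, this contradicts $w_p<1$.

**Step 3: the second bound.** There is nothing to prove unless $\rho^{\rm D}(\kappa)<(M+1)^2/M$. In that case, choose $\rho$ and $r$ so that $\hat\rho<(M+1)^2/M$.

For $w\ge M/(M+1)\ge1/2$, we have $w(1-w)\le M/(M+1)^2$. If $w_1\ge M/(M+1)$, then (EC.10) makes each $w_{i+1}$ at least $(M+1)^2/(M\hat\rho)>1$ times $w_i$. This is impossible for large $n$. Hence $w_1<M/(M+1)$, that is, $T_0<Mb_1$.

Apply (EC.9) with $T=T_0$ and $b=b_1$. Then $zT_0<M+1$ and $z\le2$, so (4) gives

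$$1+\varepsilon_M\le\frac{\rho\,\delta z}{1-e^{-\kappa\delta z}}\le\frac{2\rho\delta}{1-e^{-2\kappa\delta}}.$$

Letting $\delta\downarrow0$ gives $\rho\ge\kappa(1+\varepsilon_M)$. Letting $\rho\downarrow\rho^{\rm D}(\kappa)$ completes the proof. ∎

### EC.2.3. Proof of Theorem 2(ii)

We first show that, for all $M>0$ and $x>0$,

$$\rho^{\rm R}(\kappa)\ge\min\big\{(1-e^{-\kappa x})(M+\gamma),\ \kappa(1+\varepsilon_M)\big\},\qquad\gamma=\frac1{1-e^{-x}}.\tag{EC.11}$$

We may suppose that $\rho^{\rm R}(\kappa)<\rho<(1-e^{-\kappa x})(M+\gamma)$ for some $\rho$. Put $z=1+1/M$. Take the ladder with costs $\delta<1$ and $1$, reward $G=\gamma$, and $X=\{x,\delta z\}$. Let $\pi$ be the randomized plan from Lemma 2. Let $T$ be its spending on the lower level before it first calls the upper level or stops.

In state $(2,x)$, the amount $T$ is spent with no chance of success. Each upper call costs $\gamma$ times its success probability, and stopping costs $\gamma$. The probabilities of succeeding at the various upper calls and of stopping sum to one, so these payments have expectation $\gamma$. By (4),

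$$\mathbb ET+\gamma\le\frac\rho{1-e^{-\kappa x}}<M+\gamma.$$

Thus $\mathbb ET<M$. In state $(1,\delta z)$, apply (EC.9) with $b=1$, which is valid because $G\ge1$. Jensen's inequality gives $\mathbb Ee^{-zT}\ge e^{-zM}=e^{-(M+1)}$. Hence (4) implies

$$1+\varepsilon_M\le\frac{\rho\,\delta z}{1-e^{-\kappa\delta z}}.$$

Letting $\delta\downarrow0$ and then $\rho\downarrow\rho^{\rm R}(\kappa)$ proves (EC.11).

Taking $x=1$ and $M$ large in (EC.11) shows that $\rho^{\rm R}(\kappa)>\kappa$.

For the asymptotic statement, take $x=\kappa^{-3}$ and $M=(\kappa-1)/2+1/\kappa$. By (EC.1),

$$M+\gamma\ge\kappa^3+\frac\kappa2+\frac1\kappa,\qquad\frac{\kappa(1+\varepsilon_M)}{1-e^{-\kappa x}}\le(1+\varepsilon_M)\Big(\kappa^3+\frac\kappa2+\frac1{12\kappa}\Big).$$

Since $\varepsilon_M$ is exponentially small in $\kappa$, the minimum in (EC.11) equals its second term for all large $\kappa$. Therefore

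$$\rho^{\rm R}(\kappa)-\kappa\ge\kappa\varepsilon_M=\frac{\kappa\,e^{-1/\kappa}}{(\kappa-1)/2+1/\kappa}\,e^{-(\kappa+1)/2}=(2+o(1))\,e^{-(\kappa+1)/2}.\qquad∎$$
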